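\documentclass{article}
\usepackage{amsmath,amssymb,theorem}
\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{The control sets of one-input linear control systems on half-spaces and other nonnilpotent Lie groups}
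\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ayala and Da Silva proved that a one-input linear control system on the two dimensional solvable Lie group has one or infinitely many control sets, and that under the rank condition it has only one, whose interior is nonempty. We extend both statements to the half-space groups $\R_+\ltimes\R^n$, for drifts with real eigenvalues. We then show that this is optimal: if any other simply connected nonnilpotent Lie group carries one-input systems with real eigenvalues and the rank condition, the second statement fails for one of them. With nonreal eigenvalues and a suitable control range, uniqueness fails on every half-space of dimension at least three, and every finite number of control sets occurs on some simply connected nonnilpotent solvable group.
\end{abstract}

\section{Introduction}

A linear control system on a Lie group is formed by a drift that generates automorphisms and by invariant control vector fields. These systems were introduced by Markus \cite{Ma} and by Ayala and Tirao \cite{AT}. By a theorem of Jouan \cite{J2}, they and their quotients model the transitive control-affine systems whose vector fields are complete and generate a finite dimensional Lie algebra.

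Most of what is known about their control sets concerns those with nonempty interior. On a solvable group there is at most one of these. This was proved in \cite{ASZ} when the reachable set of the identity is open, and recently without that hypothesis in \cite{DS3}. Existence under the Lie algebra rank condition (LARC) and a compactness assumption is proved in \cite{DS2}, and semisimple groups are studied in \cite{ASJZ}. For one-input systems with the LARC on nonnilpotent solvable groups of dimension three, Da Silva, Grama and Robles \cite{DGR} prove existence when the derivation of the drift is nonzero on the nilradical. When it vanishes there, they find on most of these groups infinitely many control sets with empty interior.

The theorem of Ayala and Da Silva \cite{AS} is of a different kind, because it counts \emph{all} control sets. For one-input systems on the half-plane $\R_+\ltimes\R$ it gives:
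\begin{itemize}
\item[(A)] the number of control sets is one or infinite;
\item[(B)] under the LARC there is exactly one control set, and its interior is nonempty.
\end{itemize}
Our goal is to find how far these statements extend. All the drifts on the half-plane have real eigenvalues, and we call a system with this property \emph{real}.

We first prove (A) and (B) for real systems on the half-spaces $G_n=\R_+\ltimes\R^n$, with an algebraic test for uniqueness (Theorem \ref{half}). Our main result is the converse (Theorem \ref{main}). Consider any simply connected nonnilpotent Lie group, solvable or not, that carries a real one-input system with the LARC. Unless the group is a half-space, we construct another such system for which the control set containing the identity has empty interior. So (B) fails: either there is a second control set, or there is none with nonempty interior. Nilpotent groups and groups that are not simply connected are not treated.

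Finally we show that real eigenvalues are needed (Theorem \ref{complex}). Without them, uniqueness fails on each $G_n$, $n\geq2$, for a suitable control range. Moreover, for each $k\geq1$ there is a system with the LARC and exactly $k+1$ control sets on a simply connected nonnilpotent solvable group of dimension $2k+1$. On Euclidean spaces finite counts are easy to obtain, since $\dot y=y+u$ already has three control sets. On the groups just mentioned, however, the drift vanishes on a subgroup isomorphic to $\R$ whose translations permute the control sets. A finite count therefore forces every control set to be invariant under these translations.

Section 2 fixes the notation. Section 3 deals with the half-spaces, Section 4 with the remaining groups, and Section 5 with nonreal eigenvalues.

\section{Preliminaries}

\subsection{Control sets and recurrent points}

Fix $\Omega=[u_*,u^*]$ with $u_*<0<u^*$. As in \cite{AS}, controls are piecewise constant functions with values in $\Omega$. We write $\phi(t,g,u)$ for the solutions of a control system and $\OO^+(g)$, $\OO^-(g)$ for the positive and negative orbits of $g$. A \emph{control set} is a nonempty set $\CC$ that is maximal with the following two properties: each $g\in\CC$ has a forward trajectory contained in $\CC$, and $\CC\subset\cl\OO^+(g)$ for each $g\in\CC$. Distinct control sets are disjoint. Any nonempty set with the two properties, such as an equilibrium or a periodic orbit, lies in a control set \cite[Chapter 3]{CK}.

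We call $g$ \emph{recurrent} if it can be steered into each of its neighborhoods in some time $t\geq1$.

\begin{lemma}\label{rec}
Points of control sets are recurrent. If $g$ is recurrent and $U$ is a neighborhood of $g$, there are controls $u_\nu$ and times $T_\nu\geq\nu$ such that $\phi(T_\nu,g,u_\nu)\to g$ and the $\nu$-th trajectory is in $U$ at $\nu$ instants of $[0,T_\nu]$ spaced at least one unit apart.
\end{lemma}

\begin{proof}
If $g\in\CC$, stay in $\CC$ for one unit of time and then approach $g$. Now let $g$ be recurrent and let $U_0\subset U$ be a small open neighborhood of $g$. By continuity there are open neighborhoods $U_0\supset U_1\supset\dots\supset U_\nu$ of $g$ and controls of duration at least $1$ that carry $U_j$ into $U_{j-1}$. Concatenate them.
\end{proof}

\subsection{Linear control systems}

Let $G$ be a connected, simply connected Lie group with Lie algebra $\fg$ and identity $e$. A derivation $D$ of $\fg$ determines a flow of automorphisms of $G$ with differential $\rme^{tD}$ at $e$. Let $\XX$ be its generator, and regard $Y\in\fg$ as a left-invariant vector field. The \emph{system} $(D,Y)$ is
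\[
\dot g=\XX(g)+uY(g),\qquad u\in\Omega .
\]
It satisfies the LARC if and only if $\fg$ is the smallest $D$-invariant subalgebra containing $Y$ \cite{AT,J1}. This condition is open in $(D,Y)$. It is preserved when $(D,Y)$ is replaced by $(\pm D+s\ad Y,\rho Y)$ with $s\in\R$ and $\rho\neq0$. The system is \emph{real} if the eigenvalues of $D$ are real. Since $e$ is an equilibrium, it lies in a control set, which we denote by $\CC_e$.

The \emph{ad-rank condition} holds if the vectors $D^jY$, $j\geq0$, span $\fg$. The linearization at $e$ is then controllable, so $\OO^\pm(e)$ are open neighborhoods of $e$ and
\begin{equation}\label{Ce}
\CC_e=\cl\OO^+(e)\cap\OO^-(e).
\end{equation}
In this case, by approximation, $\OO^\pm(e)$ do not change if measurable controls are allowed. We use the following result of Da Silva (\cite{DS1}; see also \cite[Theorem 3.9]{DS3}).

\begin{theorem}\label{DS}
Let $G$ be solvable and $\OO^+(e)$ open. Then $\OO^+(e)$ contains the connected subgroup associated with the eigenvalues of $D$ with real part $\geq0$, and $\OO^-(e)$ contains the one associated with the eigenvalues with real part $\leq0$.
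\end{theorem}

\section{The control sets of real systems on half-spaces}

Let $G_n=\R_+\times\R^n$, $n\geq1$, with the product $(x_1,y_1)(x_2,y_2)=(x_1x_2,y_1+x_1y_2)$. The systems on $G_n$ are
\[
(\Sigma)\qquad \dot x=u\alpha x,\qquad \dot y=a(x-1)+By+ux\beta ,
\]
where $\alpha\in\R$, $a,\beta\in\R^n$ and $B$ is an $n\times n$ matrix. The eigenvalues of $D$ are $0$ and those of $B$. For $n=1$ the next result is the main theorem of \cite{AS}.

\begin{theorem}\label{half}
Assume that the eigenvalues of $B$ are real.
\begin{itemize}
\item[1.] If $\alpha=0$ or $\rank(a,B)<n$, then $\Sigma$ has a continuum of control sets.
\item[2.] Otherwise $\Sigma$ has exactly one control set. It is convex, and its interior is nonempty if and only if the LARC holds. If $B$ is invertible, it is a cone with vertex $(0,B^{-1}a)$.
\end{itemize}
\end{theorem}

For $v\in\R^n$ let $E_v$ be the span of the vectors $B^jv$, $j\geq0$. When $\alpha\neq0$ we replace $y$ by $y-\alpha^{-1}(x-1)\beta$ and $\Omega$ by $\alpha\Omega$. The system becomes
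\begin{equation}\label{normal}
\dot x=ux,\qquad \dot y=By+(x-1)\xi,\qquad \xi=a+\alpha^{-1}B\beta .
\end{equation}
The LARC and the ad-rank condition are both equivalent to $\alpha\neq0$ and $E_\xi=\R^n$. If $B$ is invertible, replacing $y$ by $y-B^{-1}\xi$ gives the homogeneous form
\begin{equation}\label{hom}
\dot x=ux,\qquad \dot y=By+x\xi .
\end{equation}

\subsection{The case $\alpha=0$ or $\rank(a,B)<n$}

Suppose first that $\alpha=0$ and $a=By_0+c\beta$ for some $y_0$ and $c$. For $x$ near $1$, the point $(x,(1-x)y_0)$ is an equilibrium for $u=c(1-x)/x$. Since $x$ is constant along trajectories, these points lie in distinct control sets.

In the remaining cases put $v=\beta$ if $\alpha=0$, and $v=\xi$ otherwise. Then $\im B+\R v\neq\R^n$, so $B$ is singular on $\R^n/E_v$. As $E_v=BE_v+\R v$, there are $y_0\notin E_v$ and $c\in\R$ with $By_0+cv=0$. Let $s$ be small. If $\alpha=0$, then $(1,sy_0)$ is an equilibrium of $\Sigma$ for $u=sc$. If $\alpha\neq0$, then $(1+sc,sy_0)$ is an equilibrium of (\ref{normal}) for $u=0$. Every trajectory starting at such a point keeps $y$ in $sy_0+E_v$. Hence different values of $s$ give different control sets, which proves item 1.

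\subsection{The case of positive eigenvalues}

With measurable controls, the trajectories of (\ref{normal}) are the curves in $G_n$ that solve the second equation and satisfy $u_*x\leq\dot x\leq u^*x$. They form a convex set. Since one can wait at $e$, the orbits $\OO^\pm(e)$ are convex under the LARC.

We use an adjoint equation, as in the theory of convex processes \cite{AFO}. Consider a row vector $p(t)=p(0)\rme^{-tB}$ and a solution of
\begin{equation}\label{adj}
\dot r=-\min_{u\in\Omega}(ur)-f(t),\qquad f(t)=p(t)\xi .
\end{equation}
Put $L_t(x,y)=r(t)x+p(t)y$. Let $\bar u(t)=u_*$ if $r(t)>0$, and $\bar u(t)=u^*$ otherwise. For any $B$, every trajectory of (\ref{hom}) satisfies
\begin{equation}\label{mono}
\frac{d}{dt}L_t(x(t),y(t))=x\,|r|\,|u-\bar u|\geq0 .
\end{equation}

\begin{lemma}\label{unstable}
If $E_\xi=\R^n$ and the eigenvalues of $B$ are real and positive, every recurrent point of (\ref{normal}) belongs to $\OO^-(e)$.
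\end{lemma}

\begin{proof}
We work with (\ref{hom}). The points $\lambda e$, $\lambda>0$, are equilibria with controllable linearization, so by connectedness they can be steered to one another. Thus $\lambda\OO^-(e)=\OO^-(\lambda e)=\OO^-(e)$, and $\OO^-(e)$ is an open convex cone.

Suppose that a recurrent point $g$ lies outside this cone. Choose $r(0)$ and $p(0)$ such that $L_0(g)\geq0$ and $L_0<0$ on $\OO^-(e)$. The trajectory with control $\bar u$ that arrives at $e$ at time $t$ starts in $\OO^-(e)$. By (\ref{mono}), $L_t(e)<0$ for all $t\geq0$.

We claim that $r$ has no zeros for large $t$. If $p(0)=0$, then $r(0)\neq0$ and $r$ never vanishes. Otherwise $f$ is a nonzero exponential polynomial with real exponents, so it eventually has a fixed sign. From then on $\dot r=-f$ has the same sign at all zeros of $r$, which leaves room for at most one. This proves the claim.

Therefore $\bar u$ is constant on some $[t_0,\infty)$, and there $r$ is a nonzero exponential polynomial with real exponents. Moreover $r\to0$. For $r<0$ this follows from $\dot r=-u^*r-f$ and $f\to0$. For $r>0$ it follows from $L_t(e)<0$ and $p\to0$. After increasing $t_0$, the function $|r|$ is decreasing, and each derivative of $r$ is $O(|r|)$. The same bound then holds for $f=-\dot r-\bar ur$ and for its derivatives $\pm p(t)B^j\xi$. Since $E_\xi=\R^n$, we get $|p|=O(|r|)$.

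Let $(x_\nu,y_\nu)$ be the trajectories of Lemma \ref{rec}, for a compact neighborhood of $g$. Their repeated visits to it give $\int_{t_0}^{T_\nu}x_\nu\,dt\to\infty$. Their endpoints are bounded, so the value of $L_{T_\nu}$ there is $O(|r(T_\nu)|)$. On the other hand, by (\ref{mono}) this value is at least
\[
|r(T_\nu)|\int_{t_0}^{T_\nu}|\dot x_\nu-\bar ux_\nu|\,dt\geq
|r(T_\nu)|\Bigl(|\bar u|\int_{t_0}^{T_\nu}x_\nu\,dt-x_\nu(t_0)-x_\nu(T_\nu)\Bigr).
\]
The last factor tends to infinity, a contradiction.
\end{proof}

\subsection{The case $\alpha\neq0$ and $\rank(a,B)=n$}

On $\R^n/E_\xi$ the system (\ref{normal}) reads $\dot y=By$, with real nonzero eigenvalues. Hence all recurrent points lie in the closed invariant set $\R_+\times E_\xi$. This set has empty interior unless the LARC holds. If $\xi=0$, it is itself a control set. Otherwise we restrict the system to it, so we may assume $E_\xi=\R^n$.

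Split $\R^n=E^+\oplus E^0\oplus E^-$ according to the signs of the eigenvalues, and let $g=(x,y)$ belong to a control set. Its projection to $\R_+\times E^+$ is recurrent. By Lemma \ref{unstable}, or trivially if $E^+=0$, we can steer $g$ to $\{1\}\times(E^0\oplus E^-)$. Theorem \ref{DS} then gives $g\in\OO^-(e)$.

The same theorem and the identity $\phi(t,e,u)+(0,v)=\phi(t,(1,\rme^{-tB}v),u)$ show that $\OO^+(e)$ is invariant under translations by $E^+\oplus E^0$. Choose $g'=(x,y')\in\OO^+(e)$ with the same first coordinate as $g$. For the controls of Lemma \ref{rec},
\[
\phi(T_\nu,g,u_\nu)=\phi(T_\nu,g',u_\nu)+(0,\rme^{T_\nu B}(y-y')),
\]
and the $E^-$-component of the last term tends to zero. Hence $g\in\cl\OO^+(e)$.

By (\ref{Ce}), the only control set is $\CC_e$, and it is a convex neighborhood of $e$. When $B$ is invertible, the dilations preserve (\ref{hom}) and hence its only control set. Their center is $(0,B^{-1}a)$ in the original coordinates. This completes the proof of Theorem \ref{half}.

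\section{The control set of the identity on the other groups}

We now state the main result. The control range $\Omega$ is fixed and arbitrary.

\begin{theorem}\label{main}
Let $G$ be a simply connected nonnilpotent Lie group that carries a real one-input system with the LARC. The following are equivalent:
\begin{itemize}
\item[1.] every real system on $G$ with the LARC has exactly one control set, and its interior is nonempty;
\item[2.] every real system on $G$ with the LARC satisfies the ad-rank condition;
\item[3.] for every real system on $G$ with the LARC, $\CC_e$ has nonempty interior;
\item[4.] $G$ is isomorphic to $G_n$ for some $n$.
\end{itemize}
\end{theorem}

By Section 3, item 4 implies items 1 and 2. Each of these implies item 3. To show that item 3 fails on all other groups we construct storage functions, in the spirit of \cite{Wi}.

A \emph{barrier} for $(D,Y)$ is a nonconstant analytic function $W$ on $G$ with $W(e)=0$ such that, for all sufficiently small $|u|$,
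\[
(\XX+uY)W\geq c(u)W\quad\mbox{on }G,\qquad\mbox{with a constant }c(u)\geq0 .
\]

\begin{lemma}\label{barrier}
If $(D,Y)$ has a barrier and $\rho>0$ is small, the control set $\CC_e$ of $(D,\rho Y)$ has empty interior.
\end{lemma}

\begin{proof}
The set $\{W\geq0\}$ is closed and positively invariant, so it contains $\CC_e$. On it $W$ does not decrease along trajectories, so no point with $W>0$ can be steered arbitrarily close to $e$. Thus $\CC_e\subset\{W=0\}$.
\end{proof}

In the rest of the section we start from a real system $(D,Y)$ with the LARC on $G\not\cong G_n$. We modify it, keeping both properties, until it has a barrier.

\subsection{The nonsolvable case}

The first lemma adapts an argument of Kuranishi \cite{Ku}. The second is a Lie algebra version of a lemma of Gasch\"utz \cite{Ga}.

\begin{lemma}\label{gen}
Let $\fs=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a semisimple Lie algebra without compact factors. Then $\fs$ is generated by some $H\in\mathfrak p$ and $K\in\mathfrak k$.
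\end{lemma}

\begin{proof}
Let $\vartheta$ be the Cartan involution. Take $\mathfrak a$ maximal abelian in $\mathfrak p$, and $\mathfrak t$ maximal abelian in the centralizer of $\mathfrak a$ in $\mathfrak k$. Then $\mathfrak a\oplus\mathfrak t$ is a Cartan subalgebra \cite[Chapter VI]{Kn}. Its complex root spaces are lines, so for generic $T\in\mathfrak t$ the map $\ad T$ has simple spectrum on every restricted root space $\fs_\lambda$. For each positive $\lambda$ choose a cyclic vector $X_\lambda\in\fs_\lambda$ of $\ad T$. Then $\vartheta X_\lambda$ is cyclic in $\fs_{-\lambda}$.

Take $H\in\mathfrak a$ with the numbers $\lambda(H)$ distinct and nonzero, and put $K=T+\sum_{\lambda>0}(X_\lambda+\vartheta X_\lambda)$. The subalgebra generated by $H$ and $K$ contains the components $T$, $X_\lambda$, $\vartheta X_\lambda$ of $K$ in the eigenspaces of $\ad H$. So it contains every $\fs_\lambda$. These spaces generate an ideal that meets every noncompact simple factor, and hence equals $\fs$.
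\end{proof}

\begin{lemma}\label{lift}
Let $\fl$ be a Lie algebra generated by two elements and $\fj$ a solvable ideal. Every generating pair of $\fl/\fj$ lifts to a generating pair of $\fl$.
\end{lemma}

\begin{proof}
By induction we may assume that $\fj$ is a minimal ideal, hence abelian. The subalgebra generated by a lift meets $\fj$ in an ideal of $\fl$, so it is either $\fl$ or a complement of $\fj$. If there is no such complement we are done.

Otherwise the homomorphic sections of $\fl\to\fl/\fj$ form an affine space over the space of cocycles $Z^1(\fl/\fj,\fj)$. Evaluation at the given pair maps it affinely and bijectively onto the set of lifts that do not generate $\fl$. So a generating lift exists if and only if $\dim Z^1(\fl/\fj,\fj)<2\dim\fj$. This inequality does not depend on the pair, and it holds for the image of a generating pair of $\fl$.
\end{proof}

Assume that $\fg$ is not solvable. The algebra $\fl=\fg\rtimes\R D$ is generated by $D$ and $Y$. Let $\fj=[\fl,\operatorname{rad}\fl]\subset\fg$. This nilpotent ideal acts trivially in every finite dimensional irreducible representation, and $\fl/\fj=\fs\oplus\fz$ with $\fs\neq0$ semisimple and $\fz$ central \cite[\S\S5--6]{Bo}. Note that $\fs$ is a quotient of $\fg$. It has no compact simple factor: the image of $D$ in such a factor would have real eigenvalues, hence vanish, and the factor would be generated by one element.

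Let $D_\fz,Y_\fz$ be the components of $D,Y$ in $\fz$, and take $H,K$ from Lemma \ref{gen}. The elements $H+D_\fz$ and $K+Y_\fz$ generate a subalgebra that projects onto $\fz$ and has derived algebra $\fs$. So they generate $\fs\oplus\fz$, and by Lemma \ref{lift} they lift to generators $D',Y'$ of $\fl$. The projection $\fl\to\fl/\fg$ factors through $\fz$, so $Y'\in\fg$ and $D'\in D+\fg$. Regarding $D'$ as a derivation of $\fg$, we obtain a system $(D',Y')$ with the LARC.

This system is real. In fact, on each composition factor of the $\fl$-module $\fg\otimes\C$, the element $D_\fz$ acts by a scalar. This scalar is the mean of the eigenvalues of $D$ on that factor, so it is real. Also, $H\in\mathfrak p$ acts with real eigenvalues.

Give $\fs$ an inner product for which $\ad H$ is symmetric and $\ad K$ is skew-symmetric. Let $v$ be a unit eigenvector for the least eigenvalue $-\lambda<0$ of $\ad H$. Let $M(g)$ be the map induced by $\operatorname{Ad}g$ on $\fs$, and put $q=M^{\top}v$. Along the trajectories of $(D',Y')$,
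\[
\dot M=(\ad H)M-M\ad H+uM\ad K,\qquad \dot q=-(\lambda+\ad H+u\ad K)q .
\]
Hence $|q|$ does not increase. The function $W=1-|q|^2$ is nonconstant, since $M$ takes the values $\rme^{s\ad H}$. It is therefore a barrier, with $c=0$.

\subsection{The solvable case}

Let $\fn\neq\fg$ be the nilradical. Every derivation maps $\fg$ into $\fn$ \cite[\S5]{Bo}, so the LARC gives $\fg=\R Y\oplus\fn$. On $V=\fn/[\fn,\fn]$ the derivations $D$ and $\ad Y$ induce maps $A$ and $\theta$. They commute, because $[D,\ad Y]=\ad(DY)$. Let $\xi\in V$ be the class of $DY$. We use two observations.
\begin{itemize}
\item[(i)] For $Y\notin\fn$, the LARC holds if and only if $\xi$ generates $V$ as an $\R[A,\theta]$-module. The reason is that a subalgebra of $\fn$ projecting onto $V$ equals $\fn$.
\item[(ii)] The eigenvalues of a derivation on the $j$-th quotient of the lower central series of $\fn$ are sums of $j$ of its eigenvalues on $V$. So a system is real if and only if $A$ has real eigenvalues. Also, $\theta$ is not nilpotent, since $\fg$ is not.
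\end{itemize}
Write $g=\exp(w)\exp(xY)$ with $w\in\fn$, and let $y\in V$ be the class of $w$. The formula for the differential of $\exp$ gives
\begin{equation}\label{first}
\dot x=u,\qquad \dot y=Ay+\int_0^x\rme^{s\theta}\xi\,ds .
\end{equation}
The case $b=0$ of the next lemma corresponds to the examples of nilrank zero in \cite{DGR}.

\begin{lemma}\label{plane}
Suppose that $A$ acts as a scalar $b$ on a two dimensional quotient module $V'$ of $V$. Assume that $b>0$, or that $b=0$ and the eigenvalues $\mu_1,\mu_2$ of $\theta$ on $V'$ are distinct and either real or purely imaginary. Then the system has a barrier.
\end{lemma}

\begin{proof}
By (i), $\xi$ and $\theta\xi$ form a basis of $V'$. Let $\ell$ be the linear form on $V'$ with $\ell(\xi)=0$ and $\ell(\theta\xi)=1$. By (\ref{first}), $z=\ell(y)$ satisfies
\[
\dot z=bz+h(x),\qquad h(x)=\int_0^x\ell(\rme^{s\theta}\xi)\,ds=\tfrac12x^2+O(x^3).
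\]
If $b=0$, then $h'(x)=(\rme^{\mu_1x}-\rme^{\mu_2x})/(\mu_1-\mu_2)$. For real eigenvalues this has the sign of $x$. For eigenvalues $\pm\rmi\gamma$ we get $h=(1-\cos\gamma x)/\gamma^2$. In both cases $h\geq0$, and $W=z$ is a barrier.

Let $b>0$. The function $h$ grows at most exponentially, and $h\geq x^2/4$ near $0$. So for large constants $C_1,C_2$ the function $\Phi(x)=C_1x^4\cosh(C_2x)$ satisfies $h+\frac b2\Phi\geq x^2/4$ on $\R$. For $W=z-\Phi(x)$ we obtain
\[
\dot W-bW=h+b\Phi-u\Phi'\geq\tfrac14x^2+\tfrac b2\Phi-u\Phi' .
\]
This is nonnegative for small $|u|$, because $|\Phi'|/(x^2+\Phi)$ is bounded.
\end{proof}

\subsubsection{The case where $\theta$ has several eigenvalues}

Suppose that $\theta$ has a nonreal eigenvalue $\mu$. A common complex eigenvector of the transposes of $\theta$ and $A$ gives a quotient $V'\cong\C$ on which $\theta$ acts as $\mu$ and $A$ as a real number $b$.

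If $\operatorname{Re}\mu\neq0$ we can arrange that $b\neq0$. For this, let $S$ be the hyperbolic part of $\ad Y$, which is a derivation and a polynomial in $\ad Y$. For small $\varepsilon$, the system $(D+\varepsilon S,Y)$ is real and satisfies the LARC, and $b$ becomes $b+\varepsilon\operatorname{Re}\mu$. After changing the sign of $D$ if necessary, Lemma \ref{plane} applies whatever the value of $\operatorname{Re}\mu$.

Suppose next that the eigenvalues of $\theta$ are real and that $\mu_1\neq\mu_2$ are two of them. There is a quotient $V'$ on which $\theta=\operatorname{diag}(\mu_1,\mu_2)$ and $A$ is diagonal. For a suitable $s$ and sign, the real system $(\pm D+s\ad Y,Y)$ acts on $V'$ as a scalar $b\geq0$. Again Lemma \ref{plane} applies.

\subsubsection{The case where $\theta$ has one eigenvalue}

This eigenvalue is real and nonzero, and we rescale $Y$ to make it $1$. Adding a large multiple of $\ad Y$ to $D$, we make all eigenvalues of $D$ on $\fn$ positive. If $A$ has no cyclic vector, then $\dim V/(A-b)V\geq2$ for some $b>0$. This module has a two dimensional quotient, and Lemma \ref{plane} applies.

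If $\fn$ is abelian, then $\theta$ has a Jordan block of size at least two, because $G\not\cong G_n$. Define a new derivation that acts by distinct positive scalars on the Jordan blocks of $\theta$ and sends $Y$ to a sum of cyclic vectors of the blocks. The new system is real and satisfies the LARC by (i). Its map $A$ has no cyclic vector, so we are done.

There remains the case where $\fn$ is not abelian and $A$ has a cyclic vector. We shall choose a new control vector that creates a quadratic obstruction to controllability. Such obstructions are classical for small times \cite{BM}, but we need one that holds for all times.

\begin{lemma}\label{sympl}
Let $(U,\omega)$ be a symplectic space of dimension $2m>0$, and let $A_0,\theta_0\in\mathfrak{sp}(U,\omega)$ commute. Assume that $A_0$ has real eigenvalues and a cyclic vector. Then there are a cyclic vector $\eta$ of $A_0$, a sign $\kappa$ and a symmetric bilinear form $P$ such that, for all sufficiently small $|u|$,
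\[
\kappa u\,\omega(y,\eta)\geq P(y,A_0y-u\theta_0y+u\eta)\qquad\mbox{for all }y\in U.
\]
\end{lemma}

\begin{proof}
\emph{Choice of $\eta$.} The characteristic polynomial of $A_0$ is $\chi(s)=\prod_{i=1}^m(s^2-\lambda_i^2)$, with $\lambda_i$ real. For a cyclic vector $\eta$ write
\[
\omega((s-A_0)^{-1}\eta,\eta)=\pi(s)/\chi(s),\qquad\deg\pi<2m .
\]
The polynomial $\pi$ is even, since the $\omega$-adjoint of $A_0$ is $-A_0$. It is prime to $\chi$, since $\eta$ is cyclic and $\omega(\cdot,\eta)$ is cyclic for the transpose. Replacing $\eta$ by $f(A_0)\eta$ replaces $\pi$ by the remainder of $f(s)f(-s)\pi(s)$ modulo $\chi$.

Let $\delta>0$ not be an eigenvalue, and put $\pi_*=(\delta^2-s^2)^{m-1}$ and $R=\pm\pi_*/\pi$. If $\chi(0)=0$, choose the sign so that $R(0)>0$. By Hermite interpolation, take a real polynomial $f$ that agrees, to the multiplicity of each root of $\chi$, with $R$ at the positive roots, with $1$ at the negative roots and with $\sqrt R$ at $0$. Then $f$ is prime to $\chi$, and $f(s)f(-s)\pi\equiv\pm\pi_*$ modulo $\chi$. We may therefore assume $\pi=\pm\pi_*$.

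\emph{Choice of $P$.} In the controller canonical form, the equation $\dot y=A_0y+u\eta$ becomes $\chi(\partial)q=u$, where $\partial=d/dt$. The coordinates of $y$ are $q_j=\partial^jq$ for $j<2m$, and $\omega(y,\eta)=\pi(\partial)q$. Choose $\kappa$ so that $\kappa\pi=(-1)^m\pi_*$.

Let $i\leq m$ and $j<m$. By integration by parts, $\partial^{2i}q\,\partial^{2j}q-(-1)^{i+j}q_{i+j}^2$ is the time derivative of a quadratic form in $y$. Expanding $(-1)^m\chi(\partial)q\cdot\pi_*(\partial)q$, we obtain a form $P$ such that, for all $y$ and $u$,
\begin{equation}\label{Q}
\kappa u\,\omega(y,\eta)-P(y,A_0y+u\eta)=Q(y):=\sum_{j=0}^{2m-1}c_jq_j^2 ,
\end{equation}
where $\sum_jc_j\tau^j=(\tau+\delta^2)^{m-1}\prod_i(\tau+\lambda_i^2)$.

Let $d$ be the number of $\lambda_i$ equal to zero. Then $c_j=0$ for $j<d$ and $c_j>0$ for $j\geq d$. Thus $Q\geq0$, and its kernel $U_0$ consists of the jets of the polynomials $q(t)$ of degree less than $d$. These polynomials solve $\chi(\partial)q=0$, so $U_0$ is $A_0$-invariant.

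\emph{The term with $\theta_0$.} Taking $u=0$ in (\ref{Q}) and polarizing, we get $P(v,A_0y)=-P(A_0v,y)$ for $v\in U_0$ and $y\in U$. By the invariance of $U_0$, the same identity holds for every odd power of $A_0$. Now $\theta_0$ is a polynomial in $A_0$, because $A_0$ is cyclic. This polynomial can be taken odd, because $\theta_0\in\mathfrak{sp}(U,\omega)$. Hence $P(v,\theta_0y)+P(y,\theta_0v)=0$ for $v\in U_0$.

It follows that the quadratic form $P(y,\theta_0y)$ descends to $U/U_0$, where $Q$ is positive definite. So $Q(y)+uP(y,\theta_0y)\geq0$ for small $|u|$, which is the required inequality.
\end{proof}

Since $D$ is invertible on $\fn$, there is $Z\in Y+\fn$ with $DZ=0$. Then $\ad Z$ commutes with $D$. By (ii), its generalized eigenspaces give a grading $\fn=\fn_1\oplus\fn_2\oplus\cdots$, with $\fn_1\cong V$ and $\fn_2=[\fn_1,\fn_1]\neq0$. Choose a nonzero linear form $\ell$ on $\fn_2$ with $\ell\circ D=b\ell$ and $\ell\circ\ad Z=2\ell$. Here $b>0$.

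The form $\omega(y,y')=\ell([y,y'])$ on $\fn_1$ is nonzero, and $A_0=A-b/2$ and $\theta_0=\theta-1$ are skew with respect to it. Apply Lemma \ref{sympl} on $U=\fn_1/\ker\omega$. By the Chinese remainder theorem, the resulting vector lifts to a cyclic vector $\eta\in\fn_1$ of $A$. Then $A\eta$ is cyclic too, so the real system $(D,Z+\eta)$ satisfies the LARC by (i).

In the coordinates $g=\exp(xZ)\exp(w)$ this system reads
\begin{equation}\label{second}
\dot x=u,\qquad \dot w=(D-u\ad Z)w+u\bigl(\eta+\tfrac12[w,\eta]+\cdots\bigr),
\end{equation}
where the dots stand for brackets of length at least three. Let $y\in U$ be the class of the $\fn_1$-component of $w$, and let $z$ be the value of $\ell$ on its $\fn_2$-component. Then
\[
\dot y=(\tfrac b2-u)y+A_0y-u\theta_0y+u\eta,\qquad \dot z=(b-2u)z+\tfrac12u\,\omega(y,\eta).
\]
By Lemma \ref{sympl}, $W=2\kappa z-\frac12P(y,y)$ satisfies $\dot W\geq(b-2u)W$ for small $|u|$, so it is a barrier. All cases are now covered, and Theorem \ref{main} follows from Lemma \ref{barrier}.

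\section{The control sets of systems with nonreal eigenvalues}

\begin{theorem}\label{complex}
There are one-input systems with the LARC of the following kinds:
\begin{itemize}
\item[1.] for each $n\geq2$, a system on $G_n$, with a suitable $\Omega$, that has more than one control set;
\item[2.] for each $k\geq1$, a system with $\Omega=[-1,1]$, on a simply connected nonnilpotent solvable group of dimension $2k+1$, that has exactly $k+1$ control sets.
\end{itemize}
\end{theorem}

\subsection{The case of the half-spaces}

We look for a periodic orbit outside $\CC_e$, like the one that bounds the control set of an unstable focus in the plane \cite{ASM}. The additional requirement here is that its control have mean zero.

The equation $\dot\psi=\max(\psi,2\psi)-\cos t$ has a $2\pi$-periodic solution, because its backward period map is a contraction. This solution is not identically zero, and integration over a period shows that it takes both signs. It has at most one zero in each interval where $\cos t\neq0$. Let $s(t)=2$ if $\psi(t)>0$ and $s(t)=1$ otherwise, and let $\sigma\in(1,2)$ be the mean of $s$.

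Consider (\ref{hom}) on $\R^n=\C\times\R^{n-2}$ with
\[
B=\operatorname{diag}(\sigma+\rmi,-1,\dots,-(n-2)),\quad\xi=(1,\dots,1),\quad\Omega=[\sigma-2,\sigma-1].
\]
The LARC holds. The functions $p(t)y=\operatorname{Re}(\rme^{-(\sigma+\rmi)t}y_1)$ and $r=\rme^{-\sigma t}\psi$ satisfy (\ref{adj}), and $\rme^{\sigma t}L_t$ is periodic in $t$. The control $\bar u=\sigma-s$ is piecewise constant and periodic, with mean zero. It makes $x$ periodic. As $B$ has no imaginary eigenvalues, there is a periodic trajectory with this control, starting at some point $g$.

Along this trajectory $L_t$ is constant by (\ref{mono}) and tends to zero, so $L_0(g)=0$. Therefore $L_t\geq0$ along every trajectory from $g$. On the other hand, (\ref{mono}) with $u=0$ shows that $L_t(e)$ increases strictly to zero, so it is always negative. By periodicity, $e$ has a neighborhood on which all the $L_t$ are negative. Thus $e\notin\cl\OO^+(g)$, and the control set containing $g$ is not $\CC_e$. This proves item 1.

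\subsection{The case of the groups $\R\ltimes\C^k$}

Choose distinct rational numbers $v_0,\dots,v_k\in(-1,0)$ and positive numbers $\gamma_0,\dots,\gamma_k$ that are linearly independent over $\mathbb Q$. Consider
\begin{equation}\label{discs}
\dot x=u,\qquad\dot z_j=\rmi\gamma_j(u-v_j)z_j+(1-u)(z_j-1),\qquad 1\leq j\leq k,
\end{equation}
with $u\in[-1,1]$. Put $\theta_j=1-\rmi\gamma_j$ and $A_j=1-\rmi\gamma_jv_j$. In the variables $w_j=z_j-1/A_j$, this is the system (\ref{second}) with $\fn=\C^k$ abelian, $\ad Z=\operatorname{diag}(\theta_j)$, $D|_\fn=\operatorname{diag}(A_j)$ and $\eta_j=1-\theta_j/A_j\neq0$. The LARC holds by (i), since the numbers $\theta_j,\bar\theta_j$ are distinct. We show that the control sets are
\[
\CC_j=\{(x,z);\ |z_l|=1\mbox{ if }l=j,\ |z_l|<1\mbox{ if }l\neq j\ \ (1\leq l\leq k)\},\qquad 0\leq j\leq k .
\]

\subsubsection{Every control set lies in some $\CC_j$}

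The functions $r_j=|z_j|^2-1$ satisfy
\begin{equation}\label{radius}
\dot r_j=(1-u)(r_j+|z_j-1|^2).
\end{equation}
In particular, the sets $\{r_j\geq0\}$ are positively invariant. Let $g$ belong to a control set $\CC$. Along the trajectories of Lemma \ref{rec} the coordinate $x$ nearly returns to its initial value, so $\int_0^{T_\nu}(1-u_\nu)\,dt=T_\nu+o(1)$. By (\ref{radius}) this excludes $r_j(g)>0$. By invariance, each $r_j$ is then either negative on all of $\CC$ or zero on all of $\CC$.

Suppose that $r_j(g)=r_l(g)=0$ with $j\neq l$. Along these trajectories $r_j$ and $r_l$ are nondecreasing and their final values tend to zero. Hence $z_j,z_l$ are bounded and
\[
\int_0^{T_\nu}(1-u_\nu)\bigl(|z_j-1|^2+|z_l-1|^2\bigr)dt\to0 .
\]
For large $\nu$ choose a unit subinterval on which $\int(1-u_\nu)\,dt\geq1/2$, and translate it to $[0,1]$. Along a subsequence, the controls converge weakly$^*$ to a measurable control $u$, and $(z_j,z_l)$ converges uniformly to a solution for $u$. This solution has $z_j=z_l=1$ almost everywhere on $\{u<1\}$, a set of positive measure. Almost everywhere on that set we then have $\dot z_j=\dot z_l=0$, that is, $u=v_j=v_l$. This contradiction shows that $\CC$ lies in one of the sets $\CC_j$.

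\subsubsection{Every $\CC_j$ is a control set}

The control $u=1$ rotates each $z_l$ with angular speed $\omega_l=\gamma_l(1-v_l)$, and so keeps $\CC_j$ invariant. It remains to prove approximate controllability on $\CC_j$, since maximality then follows from the previous step.

Fix $j$, and now let $z$ denote the variables $z_l$ with $l\neq j$. Let $\Delta$ be the open unit polydisc in these variables, and $\mathbb T$ the torus $\{|z_l|=1\}$, acting by multiplication. We use two moves, which preserve the condition $z_j=1$ when $j\geq1$.
\begin{itemize}
\item[1.] The control $u=1$, applied for a time $2\pi/\omega_j$, increases $x$ and multiplies $z$ by some $\varrho\in\mathbb T$. By Kronecker's theorem, the positive powers of $\varrho$ are dense in $\mathbb T$.
\item[2.] The control $u=v_j$, applied for any time, decreases $x$ and moves $z$ by the flow $\Psi_t$ of $F(z)=\Gamma z+(1-v_j)(z-\mathbf 1)$, where $\Gamma=\operatorname{diag}(\rmi\gamma_l(v_j-v_l))$. The field $F$ has a zero $z^*$, which lies in $\Delta$ because $v_l\neq v_j$.
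\end{itemize}
For $\tau\in\mathbb T$ put $F_\tau(z)=\tau F(\tau^{-1}z)=\Gamma z+(1-v_j)(z-\tau)$.

\emph{Any $z\in\Delta$ can be moved arbitrarily close to any $z'\in\Delta$.} We use the standard enlargement argument \cite{Ju}. The closure of the set attainable from $z$ is invariant under $\mathbb T$ and positively invariant under each $F_\tau$. By the Trotter formula it is positively invariant under the fields $\zeta\mapsto\zeta-p$, for $p$ in the convex hull $\cl\Delta$ of $\mathbb T$. For $p=z-\varepsilon(z'-z)$ with small $\varepsilon>0$, the trajectory of this field from $z$ passes through $z'$.

\emph{Any $z\in\Delta$ can be moved exactly to $z^*$.} Following Krener \cite{Kr}, consider the maps
\[
(t_1,\dots,t_d)\in(0,\infty)^d\mapsto\Psi_{-t_d}\varrho^{-m_d}\cdots\Psi_{-t_1}\varrho^{-m_1}z^*,\qquad m_i\in\mathbb N .
\]
Their values can be moved to $z^*$, so they lie in $\Delta$ by (\ref{radius}). Choose one such map and a point where its rank is the largest possible, and let $\zeta$ be its value there. The vectors $F_\tau(\zeta)$, $\tau\in\mathbb T$, span the whole space over $\R$. If the rank were not full, some $F_{\varrho^m}(\zeta)$ would lie outside the image of the differential, and one more factor $\Psi_{-t}\varrho^{-m}$ would increase the rank. So there is a nonempty open set $O\subset\Delta$ from which $z^*$ is reached in bounded time. By the previous paragraph, every point of $\Delta$ can be moved into $O$.

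\emph{The points $(x,z^*)$ can be steered to one another.} Move $z^*$ to a point $\zeta\in O$. There are arbitrarily large $m$ with $\varrho^m\zeta\in O$, so we can return to $z^*$ with an arbitrarily large value of $x$. The second move then lowers $x$ by any prescribed amount.

Now take two points of $\CC_j$. Starting at the first, rotate until $z_j=1$ if $j\geq1$, and go to $z^*$. From there, some sequence of moves followed by a rotation brings all the complex coordinates arbitrarily close to those of the second point. This control changes $x$ by a fixed amount, which we compensate beforehand at $z^*$. This proves item 2.

\subsection{A characterization of the half-plane}

Theorems \ref{half}, \ref{main} and \ref{complex} together show that statement (B), with no condition on the drift, singles out the group of \cite{AS}.

\begin{corollary}
Let $G$ be a simply connected nonnilpotent Lie group that carries a real one-input system with the LARC. Then (B) holds for all one-input systems on $G$ and all control ranges if and only if $G$ is isomorphic to the half-plane $G_1$.
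\end{corollary}

The existence of a real system with the LARC cannot be dropped from the hypotheses. On $SU(2)$, for instance, the LARC implies controllability \cite{J1}.

\end{document}
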